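# Decorrelating Orthogonal Projection Pursuit Models: A $d^{3/2}$ Barrier for Adaptive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal projection pursuit model is a function that is additive in an unknown orthonormal basis. Mutný, Kirschner, and Krause (2020) find this basis by measuring one Hessian, whose eigenvalues are assumed to be $\Delta$-separated. We determine the cost of this step up to logarithmic factors, for polynomial components of fixed degree on the unit ball of $\mathbb R^d$ and Gaussian noise of level $\sigma\ge d^{1/4}\Delta$. Recovering every basis vector to a small accuracy $\eta$ takes $\tilde\Theta(\sigma^2\Delta^{-2}d^2/\eta^2)$ evaluations with a fixed design, and

$$\tilde\Theta\Big(\frac{\sigma^2}{\Delta^2}\Big(\frac{d^{3/2}}{\eta}+\frac d{\eta^2}\Big)\Big)$$

evaluations with an adaptive one. Two rounds attain the adaptive rate. The term $d^{3/2}/\eta$ comes from a second-order effect that no adaptive design avoids. The same barrier limits optimization. For $\Delta=d^{-b}$ with $b>3/2$, any $a>0$, and a sufficiently large fixed degree, simple regret below $1/2$ requires more than $d^{3/2-a}\sigma^2/\Delta^2$ evaluations on functions of bounded norm. The exponent $3/2$ is sharp.

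## 1 Introduction

Additive structure makes black box optimization feasible in high dimension, provided that the coordinates in which it holds are known. Mutný, Kirschner, and Krause (2020) learn these coordinates by experimental design. Their first stage repeats a finite difference stencil and diagonalizes the estimated Hessian. Their second stage runs an additive bandit algorithm. They also point out that the choice of the initial data is largely an open problem.

In this work we ask how cheap the first stage can be under any design. Their equations (6) and (7) guarantee entrywise accuracy $\eta$ after about $d^8/(\Delta\eta)^2$ evaluations, times a design constant. A spectral norm bound and the Davis–Kahan theorem reduce the power of $d$ to three.

First-order perturbation theory suggests that much less is needed. An eigenvector is mostly confused with its neighbors in the spectrum, so an adaptive design could concentrate on about $d$ entries of the Hessian. We show that this prediction fails at moderate accuracy. Neighboring eigenvectors also interact through all the distant ones, and no design can measure this interaction cheaply.

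**Summary of Contributions.** We work with polynomial kernels of fixed degree, the unit ball and Gaussian noise.

- We prove a lower bound of order $\sigma^2\Delta^{-2}(d^{3/2}/\eta+d/\eta^2)$, up to logarithms, for every adaptive algorithm that recovers the rotation. It holds already for quadratic functions.
- We give a two-round design that matches this bound up to logarithms and an additive $\tilde O(d^2)$. We also determine the optimal rate for fixed designs.
- We transfer the barrier to simple regret, where it applies even to algorithms that never estimate the rotation.

**Related Work.** Hessians are also used to identify ridge directions by Fornasier, Vybíral, and Daubechies (2018). The closest bandit results are those of Huang et al. (2021). They find one leading eigenvector with $\tilde O(d^2/(\Delta\eta)^2)$ evaluations times a condition number. They also show that orthogonally decomposable forms of degree $p$, which offer no Hessian information at the origin when $p\geq 3$, cost order $d^p$. The lower bound of order $d^2$ for bandit phase retrieval (Lattimore and Hao 2021) uses a highly degenerate spectrum, so it does not apply here. Rajaraman et al. (2024) study initial search costs for a single ridge function.

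Eigenvector estimation below the Davis–Kahan threshold is studied by Cheng, Wei, and Chen (2021) and Li et al. (2021). They treat low-rank matrices with a given noise profile. Our matrices have essentially full rank, and the learner chooses the profile.

Several of our tools come from elsewhere. Leaving a noisy matrix unsymmetrized to reduce bias is due to Chen, Cheng, and Fan (2021). Orthogonal expansions of random determinants are used by Bordenave, Chafaï, and García-Zelada (2022). Lemma 1 is a standard local law argument (Erdős, Schlein, and Yau 2009; see Benigni 2020 for deformed ensembles). The reduction to an effective block goes back to Löwdin (1951). Limits of adaptive linear sensing are studied by Arias-Castro, Candès, and Davenport (2013).

**Problem Statement.** Let $\mathcal D$ be the Euclidean unit ball of $\mathbb R^d$. An evaluation at $x\in\mathcal D$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. An algorithm may be randomized and makes at most $T$ evaluations. Its design is *fixed* if the evaluation points do not depend on the observations. The simple regret of its output is $\max_{\mathcal D}f-f(x_{\rm final})$.

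**Assumption 1** (Orthogonal PPR, polynomial kernel). *We have $f(x)=\sum_{i=1}^df_i(u_i^\top x)$ for an unknown orthonormal basis $u_1,\dots,u_d$ and polynomials $f_i$ of degree at most $p$, where $p\ge2$.*

Write $f^{(j)}$ for the homogeneous part of degree $j$, and $f^{(2)}(x)=x^\top Hx$. Thus $H=\sum_i\lambda_iu_iu_i^\top$ is half the Hessian at the origin. The *gap* of a symmetric matrix is the least distance between two of its eigenvalues.

**Assumption 2** (Separated spectrum). *The gap of $H$ is at least $\Delta>0$.*

The parameters $p,\sigma,\Delta$ are known. When $f$ has no constant term, its norm for the global kernel $\sum_{j\le p}\langle x,y\rangle^j$ and its norm for the corresponding additive kernel coincide. Both equal the Euclidean norm of the coefficients of the $f_i$. Our upper bounds need no bound on this norm.

**Definition 1.** *An algorithm recovers the rotation to accuracy $\eta$ if, for every $f$ satisfying Assumptions 1 and 2, it returns $d$ unit vectors such that, with probability at least $3/4$, after a permutation and sign changes, $\|\hat u_i-u_i\|\le\eta$ for all $i$.*

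Throughout, $d\ge d_0$ and $0<\eta\le\eta_0$ for absolute constants $d_0,\eta_0$, and $L=\log d$. The letters $c,C$ denote positive absolute constants, and a subscript indicates a dependence. The notation $\tilde O$ hides powers of $L$ and constants depending on $p$.

## 2 A Two-Round Algorithm

The value $f^{(2)}(x)$ is a fixed linear combination of $p+1$ values of $f$ on the segment $[-x,x]$. For unit vectors $q,q'$ we have

$$q^\top Hq'=f^{(2)}\big(\tfrac{q+q'}2\big)-f^{(2)}\big(\tfrac{q-q'}2\big).$$

By averaging, and adding artificial noise if necessary, we can therefore *measure* $q^\top Hq'$ with $N(0,v)$ error using $C_p(1+\sigma^2/v)$ evaluations. In this section we divide $f$ by $\Delta$, so that the gap is at least one.

The first round sorts the space roughly by eigenvalue. The second round spends its budget near the diagonal of the sorted basis.

> **Algorithm 1** Two-round design for the rotation
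>
> **Require:** accuracy $\eta$ and small constants $c_2\ll c_1$. Set $m=\eta\sqrt d+L^3$ and $s=c_2\eta^2/(mL^3)$.
>
> 1. Measure a symmetric estimate $M$ of $H$, with variance $m$ off the diagonal and $2m$ on it. Let $\mu_1\le\dots\le\mu_d$ and $q_1,\dots,q_d$ be its eigenvalues and eigenvectors.
> 2. For each *ordered* pair $(a,b)$, independently measure $q_a^\top Hq_b$ with variance $s(1+|a-b|)$. This gives a non-symmetric estimate $\hat H$ of $H$. Produce $\lceil CL\rceil$ independent copies.
> 3. For each $t\in\frac1{10}\mathbb Z$ within $d+1$ of some $\mu_a$, compute $(\hat H-t-\mathrm i)^{-1}$ for all copies. Select one that is within Frobenius distance $2c_1\eta$ of more than half of them.
> 4. Symmetrize its entrywise imaginary part. If the top eigenvalue is at least $0.99$, record the top eigenvector.
> 5. Return a maximal set of recorded vectors whose pairwise inner products lie in $[-1/2,1/2]$.

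The *fixed variant* performs step 2 in the coordinate basis, with constant variance $c_2\eta^2$.

**Theorem 1** (Upper bounds). *Under Assumptions 1 and 2, Algorithm 1 recovers the rotation to accuracy $\eta$, with failure probability at most $1/d$, using*

$$\tilde O\Big(d^2+\frac{\sigma^2}{\Delta^2}\Big(\frac{d^{3/2}}\eta+\frac d{\eta^2}\Big)\Big)$$

*evaluations. The fixed variant does so using $\tilde O(d^2+\sigma^2d^2/(\Delta\eta)^2)$ evaluations.*

The additive $d^2$ is dominated when $\sigma\ge d^{1/4}\Delta$. This covers constant noise and bounded norm, because $\|H\|_F\ge cd^{3/2}\Delta$.

**Localization.** The first round need not identify any eigenvector. It only has to spread each $u_i$ over a narrow band of the $q_a$.

**Lemma 1.** *With probability at least $1-d^{-2}$, every interval of length $x$ contains at most $C(m+x)$ of the $\mu_a$, and for all $i$,*

$$\sum_a\langle u_i,q_a\rangle^2\min\{|\mu_a-\lambda_i|,d\}\le CmL^2 .$$

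**Sensitivity Analysis.** The noise in the second round can have spectral norm far above the gap. Since its entries are independent, however, determinants and cofactors are estimated without bias. This gives the following bound, which involves neither the rank nor the spectral norm.

**Lemma 2.** *Let $A$ be an invertible complex matrix with $A=A^\top$, and let $G=A^{-1}$. Let $E$ have independent centered real entries with variances $v_{ab}\le w_a+w_b$, where $w_a>0$. Put $W=\operatorname{diag}(w)$ and*

$$\alpha=\|G\|_F^2,\qquad\beta=\|W^{1/2}G\|_F^2,\qquad\gamma=\|W^{1/2}GW^{1/2}\|_F^2 .$$

*For $0<\tau\le1$, with probability at least $1-C(\beta+\alpha\gamma)/\tau$, the matrix $A+E$ is invertible and $\|(A+E)^{-1}-G\|_F^2\le\tau\alpha$.*

The proofs are in Appendix A.

## 3 Limits of Experimental Design for Rotations

**Theorem 2** (Lower bounds). *Suppose an algorithm recovers the rotation to accuracy $\eta$ for all quadratic forms satisfying Assumption 2 with $\|H\|\le CdL^3\Delta$. Then*

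$$T\ge c\,\frac{\sigma^2}{\Delta^2}\Big(\frac{d^{3/2}}{\eta(1+\eta L^3)}+\frac d{\eta^2}\Big).$$

*If its design is fixed, then $T\ge c\sigma^2d^2/(\Delta\eta)^2$.*

Thus adaptivity saves a factor between $\sqrt d$ and $d$, up to logarithms, and rounds after the second save only logarithms.

The intuition for the first term is as follows. After $T$ evaluations, most directions in the space of matrices retain variance $v\approx\sigma^2d^2/T$. Two neighboring eigenvectors are coupled through about $d$ others, at spectral distance about $d\Delta$. This coupling is a sum of $d$ random products and has size $v\sqrt d/(d\Delta)$. It turns the pair by an angle of order $\sigma^2d^{3/2}/(\Delta^2T)$. We now construct instances on which this can be proved.

**The Hard Instances.** Choose a block size $2\le k\le\sqrt d$ and a number $\delta>0$ with $k^2L^2\delta\le c_0$, for a small constant $c_0$. Put $N=\lfloor d/(2k)\rfloor$, $n=d-Nk$ and $v=\delta\sqrt d$. Let $X\in\mathbb R^{Nk\times n}$ have independent $N(0,v)$ entries and row blocks $X_1,\dots,X_N$. Define

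$$H_0=\begin{pmatrix}A&X\\X^\top&D\end{pmatrix},\qquad A=\bigoplus_{j=1}^N(jI_k+A_j),\qquad D=\operatorname{diag}(2d+1,\dots,2d+n),$$

where the $A_j$ are symmetric with $\|A_j\|\le1/8$. Write $x_{[j]}$ for the projection of $x$ on block $j$.

For $|\lambda|\le d$ let $\xi(\lambda)=\lambda+v\operatorname{tr}(D-\lambda)^{-1}$. Then $1\le\xi'\le2$, and the range of $\xi$ contains $[0,d]$. With $t_j=\xi^{-1}(j)$, the second-order coupling in block $j$ is

$$S_j=X_j(D-t_j)^{-1}X_j^\top-v\operatorname{tr}\big[(D-t_j)^{-1}\big]I_k .$$

The eigenvalues of $D-t_j$ lie in $[d,4d]$. Hence

$$S_j=\delta_j\sum_{l=1}^n\omega_l(z_lz_l^\top-I_k),\qquad \delta/6\le\delta_j\le\delta,\quad\sum_l\omega_l^2=1,\quad0<\omega_l\le C/\sqrt d,\tag{1}$$

with deterministic coefficients and independent standard Gaussian vectors $z_l\in\mathbb R^k$.

**Lemma 3** (Effective blocks). *Let $B_j=A_j-S_j$ and $\rho=C(k^2L^2\delta^2+\delta/\sqrt d)$. There is an event $\mathcal G$, determined by $X$ and of probability at least $1-1/d$, on which the following hold for all choices of the $A_j$.*

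*(a) We have $\|H_0\|\le4d$ and $\|S_j\|\le1/(32k)$ for all $j$.*

*(b) If every $B_j$ has gap at least $g\in[4\rho,1/4]$, then $H_0$ has gap at least $g/4$.*

*(c) For each $j$, $H_0$ has a unit eigenvector $u$ with*

$$\|u-u_{[j]}\|\le C(kL\delta+d^{-1/4}),\qquad\|(B_j-\lambda_{\min}(B_j))u_{[j]}\|\le2\rho .$$

To enforce Assumption 2, fix a symmetric matrix $A_\circ$ with $\|A_\circ\|\le1/8$ and a number $g\in[4\rho,1/(16k)]$. Call block $j$ *regular* if $A_\circ-S_j$ has gap at least $g$. Set $A_j=A_\circ$ for regular blocks, and $A_j=\operatorname{diag}(1,\dots,k)/(8k)$ otherwise. On $\mathcal G$, every $B_j$ then has gap at least $g$, so

$$f_0(x)=(4\Delta/g)\,x^\top H_0x$$

satisfies Assumptions 1 and 2. Observing $f_0$ is equivalent to observing $x^\top H_0x$ with noise level $\bar\sigma=\sigma g/(4\Delta)$.

**Decoupling.** The next lemma shows that the coupling in a typical block is close to a matrix about which the algorithm knows nothing.

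**Lemma 4.** *Run any algorithm on $f_0$, and let $\mathcal T$ be its list of queries and its output. Draw $j$ uniformly from $\{1,\dots,N\}$, independently. One can construct a list $\mathcal T'$ of at most $T$ queries and an output, and a matrix $S'$, with the following properties.*

*(a) Given $j$, the matrix $S'$ has the law of $S_j$ and is independent of $\mathcal T'$.*

*(b) $\mathrm P(\mathcal T'\ne\mathcal T)\le0.01+\mathrm P(j\text{ is not regular})$.*

*(c) $\mathrm E\|S_j-S'\|_F^2\le Ck^3\delta^3T/(d^{3/2}\bar\sigma^2)$.*

Appendix B proves both lemmas and deduces Theorem 2 with $k=2$.

## 4 Regret Analysis

An optimizer is not required to learn the rotation, so Theorem 2 alone says nothing about regret. With larger blocks, however, an eigenvector is hidden well enough to conceal the maximum of $f$.

**Theorem 3** (Simple regret).

*(a) For every fixed $p$ and every $\epsilon>0$, there is an algorithm that, under Assumptions 1 and 2, has simple regret at most $\epsilon$ with probability at least $3/4$ after*

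$$\tilde O\Big(\frac{\sigma^2d^{3/2}}{\Delta^2}+d^3+\frac{\sigma^2d^4}{\epsilon^2}\Big)$$

*evaluations.*

*(b) For every $a>0$ and $b>3/2$ there is a degree $p$ such that the following holds for all sufficiently large $d$, all $\sigma>0$ and $\Delta=d^{-b}$. For every algorithm with $T\le d^{3/2-a}\sigma^2/\Delta^2$, there is an $f$ satisfying Assumptions 1 and 2, with norm at most $\sqrt2$, on which the simple regret is at least $1/2$ with probability at least $3/4$.*

The condition $b>3/2$ is essentially forced by the norm bound. For such $b$ and constant $\sigma$ and $\epsilon$, the first term in (a) dominates. Hence $3/2$ is the best exponent of $d$ in this term that is valid for all fixed degrees.

The algorithm in (a) runs Algorithm 1 only to constant accuracy, so its first stage does not grow as $\epsilon\to0$. We do not claim that its second stage is computationally efficient. The proof is in Appendix C.

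## 5 Conclusion

For polynomial kernels on the ball and $\sigma\ge d^{1/4}\Delta$, we determined the cost of recovering the rotation up to logarithmic factors, for both fixed and adaptive designs. At constant accuracy, one adaptive step lowers the dimension factor from $d^2$ to $d^{3/2}$, and second-order coupling prevents any further polynomial gain. The exact logarithms, the best power of $d$ in the $\epsilon$-dependent term of Theorem 3, and the rates for infinite-dimensional kernels are not settled here.

## Appendix A: Proofs for Section 2

The Bernstein, Hanson–Wright, Berry–Esseen and Davis–Kahan inequalities, and norm bounds for Gaussian matrices, are used in their standard forms (Vershynin 2018). Since the $\lambda_i$ are 1-separated, for $\operatorname{Im}z\ge1$ we have

$$\sum_i|\lambda_i-z|^{-2}\le C/\operatorname{Im}z,\qquad\sum_i|\lambda_i-z|^{-1}\le CL.\tag{2}$$

**Proof of Lemma 1.** The law of $E=M-H$ is orthogonally invariant, so we work in the basis $(u_i)$. Except with exponentially small probability, $\|E\|\le3\sqrt{md}\le d$.

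Consider the points $z=\lambda_j+t+\mathrm i\ell$ with $j\le d$, integer $|t|\le d$, and $\ell\in\{m,2m,4m,\dots\}\cap[m,d]$. Let $G=(M-z)^{-1}$. Let $G^{(i)}$ be the resolvent of $M$ with row and column $i$ deleted, and let $h_i$ be the off-diagonal part of that column. The Schur complement formula gives

$$1/G_{ii}=\lambda_i-z+E_{ii}-h_i^\top G^{(i)}h_i .$$

By Gaussian tails, Hanson–Wright and a union bound, with probability at least $1-d^{-3}$, for all these $z$ and all $i$,

$$|E_{ii}|\le C\sqrt{mL},\qquad|h_i^\top G^{(i)}h_i-m\operatorname{tr}G^{(i)}|\le CmL\|G^{(i)}\|_F .$$

Interlacing gives $|\operatorname{tr}G-\operatorname{tr}G^{(i)}|\le\pi/\ell$. Also $\|G^{(i)}\|_F^2=\operatorname{Im}\operatorname{tr}G^{(i)}/\ell$. Put $\omega=z+m\operatorname{tr}G$ and $\Gamma=\operatorname{Im}\omega\ge\ell\ge m\ge L^3$. Then

$$1/G_{ii}=\lambda_i-\omega+e_i,\qquad|e_i|\le CL\sqrt{m+m\operatorname{Im}\operatorname{tr}G}\le CL\sqrt\Gamma\le\Gamma/2 .$$

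Therefore $|G_{ii}|\le2/|\lambda_i-\omega|$ and $\operatorname{Im}G_{ii}\le6\Gamma/|\lambda_i-\omega|^2$. By (2), $\operatorname{Im}\operatorname{tr}G\le C$ and $|\operatorname{tr}G|\le CL$.

Taking $\ell=m$ shows that at most $Cm$ eigenvalues of $M$ lie within $m$ of each $\lambda_j+t$. Every $\mu_a$ is within one of such a point, so the counting claim follows.

Now take $z=\lambda_i+\mathrm i\ell$. The bounds above give $|1/G_{ii}+\mathrm i\ell|\le CmL$. Since $|G_{ii}|\le1/\ell$,

$$\sum_a\langle u_i,q_a\rangle^2\frac{(\mu_a-\lambda_i)^2}{(\mu_a-\lambda_i)^2+\ell^2}=\operatorname{Re}(1+\mathrm i\ell G_{ii})\le\frac{CmL}\ell .$$

So the indices with $|\mu_a-\lambda_i|\ge\ell$ carry weight at most $CmL/\ell$. Summing over the $O(L)$ scales with $\min\{|x|,d\}\le m+\sum_\ell2\ell\,\mathbf 1\{|x|\ge\ell\}$ proves the second claim. ∎

**Proof of Lemma 2.** Put $\varepsilon=\beta+\alpha\gamma$. We may assume $\varepsilon\le1/64$. By the Cauchy–Binet formula,

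$$Z:=\det(I+GE)=\sum_{r\ge0}\ \sum_{|I|=|J|=r}\det G_{JI}\det E_{IJ}.$$

This polynomial is affine in each entry of $E$, so its monomials are orthogonal. With $V=(v_{ab})$, its part of degree $r$ has second moment

$$F_r(V)=\sum_{|I|=|J|=r}|\det G_{JI}|^2\operatorname{per}V_{IJ}.$$

Let $\theta=\sqrt\varepsilon/\alpha$ and $\omega_a=\sqrt\theta+w_a/\sqrt\theta$, so that $v_{ab}+\theta\le\omega_a\omega_b$. The matrix $\tilde G=(\sqrt{\omega_a\omega_b}\,G_{ab})$ satisfies

$$\|\tilde G\|_F^2=\theta\alpha+2\beta+\gamma/\theta\le4\sqrt\varepsilon .$$

The sum of the squared moduli of its $r\times r$ minors is the $r$-th elementary symmetric function of its squared singular values. It is thus at most $\|\tilde G\|_F^{2r}/r!$. Hence

$$F_r(V)\le F_r(V+\theta\mathbf{11}^\top)\le r!\sum_{I,J}|\det\tilde G_{JI}|^2\le(4\sqrt\varepsilon)^r .$$

Directly, $F_1(V)\le2\beta$. Using this for $r=1$ and the last display for $r\ge2$, we get $\mathrm E|Z-1|^2\le C\varepsilon$.

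Next let $Y=\operatorname{adj}(A+E)/\det A$, so that $Y_{ba}=\partial Z/\partial E_{ab}$. Its constant part is $G$. Its linear part is $\operatorname{tr}(GE)G-GEG$, whose expected squared Frobenius norm is at most $8\alpha\beta$. For the part of degree $r\ge2$, the expected squared norm is

$$\sum_{a,b}\frac{\partial F_{r+1}}{\partial v_{ab}}(V)\le\frac{F_{r+1}(V+\theta\mathbf{11}^\top)}\theta\le4\alpha(4\sqrt\varepsilon)^r,$$

because $F_{r+1}$ has nonnegative coefficients. Thus $\mathrm E\|Y-G\|_F^2\le C\alpha\varepsilon$.

When $|Z-1|\le1/2$, we have $(A+E)^{-1}-G=(Y-G-(Z-1)G)/Z$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Condition on a first round in the event constructed in Lemma 1, which includes $\|M-H\|\le d$. Work in the basis $(q_a)$ and fix a real $t$. Put

$$G=(H-t-\mathrm i)^{-1}=\sum_ig_iu_iu_i^\top,\qquad h(x)=m+\min\{|x-t|,d\}.$$

The counting bound gives $1+|a-b|\le C(h(\mu_a)+h(\mu_b))$. So Lemma 2 applies with $W=Cs\Lambda$, where $\Lambda=\operatorname{diag}(h(\mu_a))$.

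Write $h_i=h(\lambda_i)$ and $\Lambda^{1/2}u_i=\sqrt{h_i}\,u_i+e_i$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, Lemma 1 gives $\|e_i\|^2\le r:=CmL^2$. From (2) and $|g_i||\lambda_i-t|\le1$,

$$\alpha\le C,\qquad\sum_i|g_i|^2h_i\le Cm,\qquad\sum_i|g_i|^2h_i^2\le C(m^2+d).$$

By orthonormality of the $u_i$, we get $\|\Lambda^{1/2}G\|_F^2\le2\sum_i|g_i|^2(h_i+r)\le Cr$ and

$$\|\Lambda^{1/2}G\Lambda^{1/2}\|_F\le\Big(\sum_i|g_i|^2h_i^2\Big)^{1/2}+2\Big(r\sum_i|g_i|^2h_i\Big)^{1/2}+r\sum_i|g_i|\le C(\sqrt d+rL).$$

Since $srL\le Cc_2\eta^2$ and $s\sqrt d\le c_2\eta$,

$$\beta+\alpha\gamma\le C(sr+s^2d+s^2r^2L^2)\le Cc_2\eta^2 .$$

For the fixed variant, the same bound follows from (2) with $W=c_2\eta^2I$.

If $c_2$ is small enough relative to $c_1$, each copy of the resolvent is within $c_1\eta$ of $G$ with probability at least $0.9$. There are $O(d^2)$ grid points. By Hoeffding's inequality, with probability at least $1-d^{-2}$ a majority of the copies is this accurate at every grid point. Every selected copy is then within $3c_1\eta\le0.005$ of $G$.

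We have $\operatorname{Im}G=\sum_iu_iu_i^\top/(1+(\lambda_i-t)^2)$. If a vector is recorded at $t$, the top eigenvalue of this matrix is at least $0.985$. Then $|t-\lambda_i|\le1/8$ for some $i$, and all other eigenvalues are below $0.6$. By Davis–Kahan, the recorded vector is within $\eta$ of $\pm u_i$ if $c_1$ is small. Conversely, the grid contains a point within $1/20$ of each $\lambda_i$, and a vector is recorded there. Step 5 therefore returns exactly one approximation of each $u_i$.

The number of evaluations is at most

$$C_p\Big(d^2L+\frac{\sigma^2}{\Delta^2}\Big(\frac{d^2}m+\frac{dL^2}s\Big)\Big),$$

which is the stated bound. For the fixed variant, the last fraction is replaced by $d^2L/(c_2\eta^2)$. ∎

## Appendix B: Proofs for Section 3

**Proof of Lemma 3.** For $|\lambda|\le d$ let

$$Y(\lambda)=X(D-\lambda)^{-1}X^\top-v\operatorname{tr}\big[(D-\lambda)^{-1}\big]I .$$

Each entry is a sum of $n$ independent centered variables of subexponential norm at most $Cv/d$. By Bernstein's inequality and the Gaussian norm bound, with probability at least $1-d^{-2}$, all entries of all $Y(t_j)$ are at most $y:=C\delta\sqrt L$ in modulus, and $\|X\|\le3\sqrt{vd}$. For small $c_0$ this gives (a). It also gives $\|Y'(\lambda)\|\le10\delta/\sqrt d$.

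*The lower part of the spectrum.* Suppose $\xi=\xi(\lambda)\in[j-\frac12,j+\frac12]$. Then $|\lambda-t_j|\le1/2$, so the entries of $Y(\lambda)$ are at most $2y$. Eliminating the positive definite block $D-\lambda$ from $H_0-\lambda$ leaves $A-\xi-Y(\lambda)$.

Let $\bar A$ and $\bar Y$ be the restrictions of $A-\xi$ and $Y(\lambda)$ to the blocks other than $j$. Let $Y_*$ be the submatrix of $Y(\lambda)$ with rows in those blocks and columns in block $j$. Let $\Theta$ be diagonal, equal to $|i-j|^{-1/2}$ on block $i\ne j$. Then $\operatorname{tr}\Theta^2\le CkL$, the singular values of $\Theta\bar A\Theta$ are at least $3/8$, and

$$\|\Theta\bar Y\Theta\|_F\le CykL\le1/8,\qquad\|\Theta Y_*\|_F^2\le Cy^2k^2L\le Ck^2L^2\delta^2 .$$

Thus $\bar A-\bar Y$ is invertible and, like $\bar A$, has $(j-1)k$ negative eigenvalues. Eliminating it as well leaves the $k\times k$ matrix

$$B_j-(\xi-j)I+R(\lambda),\qquad\|R(\lambda)\|\le4\|\Theta Y_*\|^2+5\delta/\sqrt d\le\rho.\tag{3}$$

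Inertia is additive under Schur complements. So the number of eigenvalues of $H_0$ below $\lambda$ equals $(j-1)k$ plus the number of negative eigenvalues of (3). It follows that, in increasing order, eigenvalue number $(j-1)k+l$ of $H_0$ has $\xi$-value within $\rho$ of $j+\lambda_l(B_j)$. Since $\|B_j\|\le1/8+1/64$ and $\xi'\le2$, the lowest $Nk$ eigenvalues are $g/4$-separated under the hypothesis of (b).

For (c), take $l=1$ and let $u$ be a corresponding unit eigenvector. Back substitution bounds its last $n$ coordinates in norm by $\|X\|/d\le3d^{-1/4}$, and its part in the other blocks by $4\|\Theta Y_*\|\le CkL\delta$. The vector $u_{[j]}$ lies in the kernel of (3). This proves (c).

*The upper part of the spectrum.* For $\lambda\in[2d,4d]$ put $A^0=\bigoplus_jjI_k$ and $\tilde\xi(\lambda)=\lambda-v\operatorname{tr}(\lambda-A^0)^{-1}$. Again $1\le\tilde\xi'\le2$. Eliminating the negative definite block $A-\lambda$ leaves $D-\tilde\xi+\tilde Y(\lambda)$, where

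$$\tilde Y(\lambda)=X^\top(\lambda-A)^{-1}X-v\operatorname{tr}\big[(\lambda-A^0)^{-1}\big]I .$$

Replacing $A$ by $A^0$ changes this matrix by at most $\|X\|^2/d^2\le9\delta/\sqrt d$ in norm, whatever the $A_j$ are. After that replacement, Bernstein's inequality applies at the $n$ points $\tilde\xi^{-1}(2d+l)$. We include the resulting event in $\mathcal G$.

The argument leading to (3), now with blocks of size one, places the $\tilde\xi$-value of eigenvalue number $Nk+l$ within $C(y+y^2L)\le1/4$ of $2d+l$. These eigenvalues are therefore $1/4$-separated and at least $2d$. This completes (b). ∎

**Proof of Lemma 4.** Given $j$, run a modified experiment with the same $X$, noise and random seed. In it, use $A_j=A_\circ$ whether or not $j$ is regular. Stop, with a fixed output, just before $\sum_t\|x_{t,[j]}\|^2$ would exceed $100T/N$. Let $\mathcal T'$ be the result.

In the original experiment at most $N/100$ blocks exceed this threshold. If $j$ is regular and is not one of them, the two experiments coincide. This proves (b).

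Write $X_j=\sqrt v\,z$, viewing $z$ as a standard Gaussian vector. Condition on the seed and on the other $X_i$, which determine the other $A_i$. After subtracting known terms and dividing by $\bar\sigma$, observation $t$ of the modified experiment is $\langle a_t,z\rangle+N(0,1)$. Here $a_t$ is determined by the past, and $\|a_t\|^2\le4v\|x_{t,[j]}\|^2/\bar\sigma^2$.

By Bayes' formula the posterior of $z$ is $N(\mu,\Sigma)$, where

$$\Sigma=(I+J)^{-1},\qquad J=\sum_ta_ta_t^\top,\qquad\operatorname{tr}J\le\frac{400vT}{N\bar\sigma^2}.$$

Therefore $z'=\Sigma^{-1/2}(z-\mu)$ is standard Gaussian and independent of $\mathcal T'$. Define $S'$ from $z'$ in the way $S_j$ is defined from $z$. This proves (a).

Let $Q$ be a deterministic symmetric matrix. The variables $z^\top Qz$ and $z'^\top Qz'$ have the same mean, and each has variance $2\operatorname{tr}Q^2$. Conditioning on the data shows that their covariance is $2\,\mathrm E\operatorname{tr}(\Sigma^{1/2}Q\Sigma^{1/2}Q)$. The matrix $P=I-\Sigma^{1/2}$ satisfies $0\preceq P\preceq J/2$ and $\operatorname{tr}(PQPQ)\ge0$. Hence

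$$\mathrm E(z^\top Qz-z'^\top Qz')^2\le8\,\mathrm E\operatorname{tr}(PQ^2)\le4\|Q\|^2\,\mathrm E\operatorname{tr}J .$$

Up to an additive constant, each of the $k^2$ entries of $S_j$ is such a form with $\|Q\|\le v/d$. Substituting $v=\delta\sqrt d$ and $N\ge d/(4k)$ proves (c). ∎

**Proof of Theorem 2.** *The terms in $\eta^{-2}$.* Let $H=\Delta\sum_ii\,u_iu_i^\top$. Obtain $H'$ by turning $u_{2j-1},u_{2j}$ through the angle $3\eta$ in their plane, and let $\Pi_j$ project on that plane. No output is $\eta$-accurate for both matrices. Also $|x^\top(H-H')x|\le3\eta\Delta\|\Pi_jx\|^2$. Pinsker's inequality and the chain rule give

$$\frac12\le\mathrm{KL}(\mathrm P_H\,\|\,\mathrm P_{H'})\le\frac{9\eta^2\Delta^2}{2\sigma^2}\,\mathrm E_H\sum_t\|\Pi_jx_t\|^4 .$$

For some $j$ the expectation is at most $T/\lfloor d/2\rfloor$. This gives $T\ge c\sigma^2d/(\Delta\eta)^2$. For a fixed design, the average of the expectation over a uniformly random basis is at most $8T/d^2$. This gives the last claim of the theorem.

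*The term in $\eta^{-1}$.* Let $K$ be a large absolute constant, and take $\eta_0\le K^{-2}$. Constants $C$ below do not depend on $K$. Use the hard instances with

$$k=2,\qquad g=\min\{1/32,\ 1/(\eta L^3)\},\qquad A_\circ=\operatorname{diag}(0,2g),\qquad\delta=K\eta g .$$

Then $\delta\le g/K$ and $\delta\le K/L^3$. For large $d$ we get $\rho\le\delta/K$, and all conditions of the construction hold. On $\mathcal G$, the matrix of $f_0$ has norm at most $CdL^3\Delta$.

Draw $j$ as in Lemma 4 and write $S=S_j$. By (1), $\mathrm E\|S\|_F^2\le6\delta^2$. So $\|S\|\le25\delta$ with probability at least $0.99$, and in that case $j$ is regular.

Suppose this event and $\mathcal G$ hold. Let $u$ be given by Lemma 3(c), and write $u_{[j]}=(\alpha_1,\alpha_2)$. Since $|\lambda_{\min}(B_j)|\le25\delta$, the second row of the approximate eigenvector equation gives

$$|2g\alpha_2-S_{12}\alpha_1|\le2\rho+50\delta|\alpha_2| .$$

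It follows that $|\alpha_2|\le C\delta/g\le C/K$, that $|\alpha_1|\ge0.99$, and that

$$|2g\,\alpha_2/\alpha_1-S_{12}|\le C\delta/K .$$

Among the output vectors, take the one whose first coordinate in block $j$ is largest in modulus. Let $\vartheta(\mathcal T,j)$ be the ratio of its second to its first coordinate in that block, or zero if this is undefined. If the algorithm succeeds, this vector is the one within $\eta$ of $\pm u$. Then $|\vartheta-\alpha_2/\alpha_1|\le C\eta$, and so $|2g\vartheta-S_{12}|\le C\delta/K$.

Now suppose $T\le c_Kd^{3/2}\bar\sigma^2/\delta$ with $c_K$ small. By Lemma 4(c), $|S_{12}-S'_{12}|\le\delta/K$ with probability at least $0.99$. Collecting the exceptional events, including $\mathcal T'\ne\mathcal T$, we obtain

$$\mathrm P\big(|2g\,\vartheta(\mathcal T',j)-S'_{12}|\le C\delta/K\big)\ge0.7 .$$

Given $j$, however, $S'_{12}$ is independent of $\mathcal T'$. By (1) and Berry–Esseen, the same probability is at most $C/K+C/\sqrt d$. This is a contradiction for large $K$ and $d$. Hence

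$$T>\frac{c_Kd^{3/2}\bar\sigma^2}\delta=\frac{c_K}{16K}\cdot\frac{g\,\sigma^2d^{3/2}}{\eta\Delta^2}.$$

Finally, $g\ge1/(32(1+\eta L^3))$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Run Algorithm 1 with a small constant accuracy $\eta=\eta_p$. On its success event, label the true directions so that $\|\hat u_i-u_i\|\le\eta$.

Next estimate every coefficient of $f^{(0)}+\dots+f^{(3)}$, and every coordinate of $\nabla f^{(j)}(\hat u_i)$ for $4\le j\le p$ and $i\le d$. Each of these $O_p(d^3)$ numbers is a bounded multiple of a coefficient of a polynomial $f((t_1w_1+t_2w_2+t_3w_3)/3)$ on $[-1,1]^3$, for suitable unit vectors $w_l$. It is therefore a bounded linear combination of $O_p(1)$ values of $f$.

Let $\epsilon'=c_p\epsilon$. Measure these numbers with independent Gaussian errors of standard deviation $c_p'\epsilon'/\sqrt d$. This takes $O_p(d^3+\sigma^2d^4/\epsilon^2)$ evaluations. By the usual net bound for Gaussian multilinear forms, with probability at least $0.9$ the estimated polynomial of degree three is uniformly $\epsilon'$-accurate on $\mathcal D$, and all gradients are $\epsilon'$-accurate in norm.

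Choose any $\tilde f$ satisfying Assumption 1 that fits the estimates to these tolerances and whose directions satisfy $\|v_i-\hat u_i\|\le\eta$. The true function is one such choice. Output a maximizer of $\tilde f$. It suffices to prove $\sup_{\mathcal D}|f-\tilde f|\le C_p\epsilon'$.

The parts of degree at most three differ by at most $2\epsilon'$ in total. Fix $j\ge4$, and write $f^{(j)}=\sum_la_l(u_l^\top x)^j$ and $\tilde f^{(j)}=\sum_lb_l(v_l^\top x)^j$. Define

$$\Phi_l(x)=a_l(u_l^\top x)^{j-1}u_l-b_l(v_l^\top x)^{j-1}v_l,\qquad e_l=|a_l-b_l|+|a_l|\,\|u_l-v_l\| .$$

The gradient constraints give $\|\sum_l\Phi_l(\hat u_i)\|\le\epsilon'$. For $x\in\mathcal D$, the triangle inequality gives

$$\|\Phi_l(x)\|\le j\,e_l\max\{|u_l^\top x|,|v_l^\top x|\}^{j-2}\le j\,e_l\big((u_l^\top x)^2+(v_l^\top x)^2\big).\tag{4}$$

Both $u_i^\top\hat u_i$ and $v_i^\top\hat u_i$ are at least $1/2$, and $u_i^\top v_i\ge0$. Projecting $\Phi_i(\hat u_i)$ orthogonally to $v_i$ shows that $|a_i|\|u_i-v_i\|\le C_p\|\Phi_i(\hat u_i)\|$. Replacing $u_i$ by $v_i$ in $\Phi_i(\hat u_i)$ changes it by at most $j|a_i|\|u_i-v_i\|$, which gives the same kind of bound for $|a_i-b_i|$. Thus $e_i\le C_p\|\Phi_i(\hat u_i)\|$.

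Choose $i$ with $e_i$ largest. By (4) and orthonormality, $\sum_{l\ne i}\|\Phi_l(\hat u_i)\|\le2j\eta^2e_i$. For small $\eta_p$ we conclude that $\max_le_l\le C_p\epsilon'$. Applying (4) once more,

$$|f^{(j)}(x)-\tilde f^{(j)}(x)|=\Big|\sum_lx^\top\Phi_l(x)\Big|\le2j\max_le_l\le C_p\epsilon'\qquad(x\in\mathcal D).$$

Summing over $j$ proves (a). ∎

**Part (b).** Let $a'=\min\{a/20,\ (b-3/2)/10,\ 1/100\}$, and fix an integer $p>(3/2+2b)/a'$. Use the hard instances with

$$k=\lfloor d^{a'}\rfloor,\qquad\delta=k^{-6},\qquad g=k^{-8},\qquad A_\circ=0 .$$

As $d\to\infty$, we have $k^2L^2\delta\to0$ and $\rho=o(g/k)$, so the construction applies. On $\mathcal G$ and for large $d$, the matrix of $f_0$ has spectral norm at most $16k^8d^{1-b}\le d^{-1/2}$. Its Frobenius norm is therefore at most one.

*A block is regular with probability $1-o(1)$.* We use two published results.

- Yurinskii's coupling (Pollard 2002, Chapter 10). Let $\zeta_l$ be independent centered vectors in $\mathbb R^r$, let $h>0$, and put $B=rh^{-3}\sum_l\mathrm E\|\zeta_l\|^3$. Then $\sum_l\zeta_l$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3h$ with probability at most $CB(1+|\log B|/r)$.
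- Feng, Tian, and Wei (2019). For a $k\times k$ matrix from the Gaussian orthogonal ensemble with off-diagonal variance one, $k$ times the gap converges in law to a strictly positive random variable.

By (1), $S_j/\delta_j$ has the covariance of that ensemble. With $r=k^2$ and $h=k^{-2}$ we get $B\le Ck^{11}/\sqrt d\to0$. So with probability $1-o(1)$, uniformly in $j$, the gap of $S_j$ is at least $\delta_j(k^{-3/2}-6k^{-2})\ge g$.

*The algorithm misses an eigenvector.* Run the algorithm on $f_0$ and apply Lemma 4. The bound on $T$ gives $T\le16k^{-4}d^{3/2}\bar\sigma^2$. Hence

$$\mathrm E\|S_j-S'\|_F^2\le Ck^{-19}=o(g^2/k^2).$$

Let $w$ be the top eigenvector of $S'$, placed in block $j$, and let $u$ be given by Lemma 3(c). For a regular block, $B_j=-S_j$ has gap at least $g$. Lemma 3(c) and Davis–Kahan then give $\min_\pm\|u\pm w\|\le k^{-1/2}$ with probability $1-o(1)$.

The law of $S'$ is orthogonally invariant. So, given $j$, the vector $w$ is uniform on the unit sphere of the block up to sign, and it is independent of $\mathcal T'$. For each point $x$ of $\mathcal T'$,

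$$\mathrm E\big(|w^\top x|+k^{-1/2}\big)^{2p}\le C_pk^{-p}.$$

By the choice of $p$, $Tk^{-p}=o(\sigma^2)$. Markov's inequality and Lemma 4(b) show that, with probability at least $0.99-o(1)$, both $\mathcal G$ and the event

$$\mathcal E=\Big\{\sum_t(u^\top x_t)^{2p}\le\sigma^2/100,\quad|u^\top x_{\rm final}|\le1/2\Big\}$$

occur. We can therefore fix $X\in\mathcal G$ and $j$ such that $\mathrm P_{f_0}(\mathcal E)\ge0.9$.

*Planting the maximum.* Let

$$f(x)=f_0(x)+(u^\top x)^p .$$

Since $u$ is an eigenvector of $H_0$ and $p\ge3$, this function satisfies Assumptions 1 and 2. Its norm is at most $\sqrt2$. On $\mathcal E$ its simple regret is at least $1-2^{-p}-2d^{-1/2}\ge1/2$.

Consider a hybrid experiment that answers with $f$ as long as the running sum of $(u^\top x_t)^{2p}$, including the current query, is at most $\sigma^2/100$. Afterwards it answers with $f_0$. The KL divergence from $\mathrm P_{f_0}$ to the hybrid law is at most $1/200$, so their total variation distance is at most $1/20$. The hybrid law agrees with $\mathrm P_f$ on $\mathcal E$. Hence $\mathrm P_f(\mathcal E)\ge0.85$. ∎
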